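\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\polylog}{\operatorname{polylog}}

\title{\textsc{GammaShuffle}:\\ Random Permutations in Constant CRCW Time,\\
Within $o(1)$ Random Bits of the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe \textsc{GammaShuffle}, an algorithm that draws an exactly uniform permutation of $n$ elements from fair coin flips. It runs on a CRCW PRAM with $n^{1+o(1)}$ processors, polynomial memory, and tables precomputed from $n$ in polynomial time. It takes constant time, both on average and with high probability. Its average number of flips is within $n^{-\omega(1)}$ of the Knuth--Yao minimum over all exact algorithms, a minimum which is less than $\log_2 n!+2$. In this model, the linear excess of random bits in \textsc{MergeShuffle} and in the constant-time dart-throwing algorithms is therefore unnecessary, even at the smallest possible running time.

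The algorithm rests on a code of independent interest. Every permutation has a unique codeword of at most $\lceil\log_2 n!\rceil+1$ bits, and a circuit of constant depth and polynomial size recognizes and decodes the codewords.
\end{abstract}

A shuffling algorithm may be judged by the number of coins it flips, or by the time it takes when many processors are available. The \textsc{MergeShuffle} algorithm of Bacher, Bodini, Hollender and Lumbroso~\cite{BBHL} was designed with both costs in view. It shuffles parts of the array independently and merges them in pairs, for a total of $n\log n+\Theta(n)$ random bits. Their second algorithm, \textsc{BalancedShuffle}, satisfies a bound of the same form. (Logarithms are in base~2, and $[k]=\{0,\dots,k-1\}$.)

The entropy of a permutation is only $\log n!=n\log n-n\log e+O(\log n)$, so a linear number of bits is lost. One could suspect that some loss is the price of parallelism, since the usual ways of saving bits pass a state from each draw to the next. We show that, with concurrent writes and slightly more than $n$ processors, both costs can be brought down to their lower bounds at once.

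\paragraph{The random-bit model.}
Suppose an algorithm chooses uniformly among $V$ outcomes. Among the $2^k$ possible values of the first $k$ flips, at most $\lfloor 2^k/V\rfloor$ can have led it to stop with a given outcome. At least $2^k\bmod V$ values require a further flip, so the average number of flips is at least
\[
\opt(V)=\sum_{k\ge0}\frac{2^k\bmod V}{2^k}.
\]
This applies to parallel algorithms too, whose flips can be ordered by time and processor number. Knuth and Yao~\cite{KY} showed that the bound is attained, and that $\log V\le\opt(V)<\log V+2$.

Lumbroso~\cite{Lum} gave a simple optimal generator and applied it to permutations: draw an integer below $n!$, write it in the factorial base, and use the digits in the Fisher--Yates shuffle. This involves long divisions followed by chains of dependent swaps. Sequential recycling of randomness avoids the long integers; see Draper and Saad~\cite{DS}, and Bodini and Durand~\cite{BD} for words with prescribed letter counts. Horacsek et al.~\cite{HLSVZ} come close to the entropy with local samplers, for certain product distributions.

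\paragraph{Prior Work on Parallel Shuffles.}
Since the analysis of Fisher--Yates by Shun et al.~\cite{Shun}, much attention has gone to shuffles that are work-efficient or in place~\cite{Pen,HM}. Older algorithms are asymptotically faster. Czumaj et al.~\cite{CKKL} reach time $O(\log\log n)$ with $n^{1+o(1)}$ processors and exclusive writes. With concurrent writes, Hagerup~\cite{Hag} reaches constant expected time on $O(n\log^{(k)}n)$ processors, for any fixed number $k$ of iterations of the logarithm. Building on this and on Matias and Vishkin~\cite{MV}, Viola~\cite{Vio} samples nearly uniform permutations in $\AC$, that is, by circuits of constant depth, polynomial size and unbounded fan-in.

These constant-time methods throw darts. Each element draws a position among at least $n$, which already costs $n\log n$ bits. We know of no published constant-time algorithm or $\AC$ sampler that uses $\log n!+o(n)$ bits. The tradeoff of Huang~\cite{Hua} between rounds and shared randomness concerns a different model, in which private coins and computation are free.

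\paragraph{Results.}
Our machine is a synchronous CRCW PRAM with words of $O(\log n)$ bits and polynomial memory. An arbitrary writer wins a conflict. The machine has read-only tables, computed deterministically from $n$ in time $n^{O(1)}$; this preprocessing is not counted in the running time. Every flip of every processor is counted. Throughout, $c\ge2$ is a fixed integer, $n$ is sufficiently large, implied constants may depend on $c$, and
\[
\delta=2^{-(\log n)^c}.
\]

\begin{theorem}\label{thm:shuffle}
On this machine, with $n^{1+o(1)}$ processors, \textsc{GammaShuffle} produces an exactly uniform permutation of $[n]$ using at most $\opt(n!)+\delta$ random bits on average. Its running time is $O(1)$ on average, and is $O(1)$ with probability at least $1-\delta$.
\end{theorem}

A permutation $\pi\in S_n$ is always output as the array $(\pi(0),\dots,\pi(n-1))$. The main work lies in the following deterministic statement.

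\begin{theorem}\label{thm:code}
There are an integer $N\le(1+\delta)\,n!$ and a map $\textsc{Decode}:[N]\to S_n\cup\{\bot\}$ under which every permutation has exactly one preimage. On every input, given in binary, the map is computed in time $O(1)$ by the machine above with $n^{1+o(1)}$ processors. It is also computed by $\AC$ circuits constructible in time $n^{O(1)}$.
\end{theorem}

\begin{corollary}\label{cor:seed}
For $\delta\le\varepsilon\le1/2$, there are $\AC$ circuits with at most $\log n!+\log(1/\varepsilon)+3$ input bits whose output, on a uniform input, is within total variation distance $\varepsilon$ of a uniform permutation.
\end{corollary}

Any such sampler needs $\log n!-1$ input bits, since it must reach half of $S_n$. Unbounded fan-in is also needed: Alekseev et al.~\cite{AGMRS} prove that permutations cannot be sampled, even approximately, if each entry depends on only $n^{0.001}$ input cells. They also prove that a representation from which $\pi(i)$ can be read with $(\log n)^{1/2-\Omega(1)}$ adaptive cell probes needs $\log n!+n^{\Omega(1)}$ bits. By Theorem~\ref{thm:code}, this bound has no analogue for $\AC$ queries, for which $\lceil\log n!\rceil+1$ bits suffice.

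\paragraph{Splitting Without Waste.}
We start from the splitting process of Rao and Sandelius~\cite{Rao,San}, in the one-level form used by Sanders~\cite{Sanders}: send each element to a random bucket, shuffle the buckets, and concatenate them. The bits that determine the bucket sizes are lost, because the result does not show where the buckets end. We make it show this, by letting \emph{the order inside each bucket encode the size of the next one}. Finding the buckets in a given arrangement is then a sequential task. In the other direction, which is the only one we need, each bucket consults just its neighbor. The number of buckets is variable, and summing over it gives a Riemann sum for the Gamma integral $\int_0^\infty t^me^{-t}\,dt=m!$. This is why the code has almost exactly the right size.

Several ingredients are borrowed. Storing information in an otherwise arbitrary choice is the principle of bits-back coding~\cite{HvC}, applied to orderings by Severo et al.~\cite{Sev}. Reading an array with gaps as a list of cycles, so that it need not be compacted, comes from the dart-throwing algorithms~\cite{Hag,MV}. The local change of base in Lemma~\ref{lem:radix} is the method of Dodis, P\u{a}tra\c{s}cu and Thorup~\cite{DPT}. Our contribution is the self-delimiting decomposition, its packing and its enumeration (Lemmas~\ref{lem:cut}--\ref{lem:count}).

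\section{The \textsc{GammaShuffle} algorithm}

Let $\lambda=2^L$ be the least power of two with $\lambda\ge(\log n)^{c+1}$. A quantity is \emph{negligible} if it is $2^{-\Omega(\lambda)}$. A negligible quantity stays negligible when multiplied by a polynomial in $n$, and is eventually less than $\delta/2$. We write $x\lesssim y$ if $x\le(1+\eta)y$ with $\eta$ negligible, uniformly in any indices involved. Polynomially many such inequalities may be multiplied together.

Section~\ref{sec:code} proves Theorem~\ref{thm:code} with the more precise properties
\begin{equation}\label{eq:N}
N\lesssim n!,\qquad N=N_0\,2^M\ \text{ for integers $M\ge0$ and }N_0<2^{\lambda+2}.
\end{equation}
Here we derive the other two results from it.

\begin{algorithm}[h]
\caption{The \textsc{GammaShuffle} algorithm.}
\begin{algorithmic}[1]
\Procedure{GammaShuffle}{$n$}
\State $u\gets\textsc{Uniform}(n!)$
\While{$\textsc{Decode}(u)=\bot$}
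  \State $u\gets n!+\textsc{Uniform}(N-n!)$
\EndWhile
\State \Return $\textsc{Decode}(u)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Constant-Time Operations}

Call a task \emph{fast} if our machine performs it in time $O(1)$ with $n\,2^{O(\sqrt{\log n})}$ processors. A \emph{short computation} has $\polylog n$ input and output bits and is performed by a fixed Turing machine in space $O(\log\log n)$. Its input may include constants from the tables. Sorting, iterated sums, iterated products and division are computable in logarithmic space~\cite{HAB}. On inputs of $\polylog n$ bits they are thus short computations, as is any composition of a bounded number of them.

The next lemma collects standard techniques. It is proved in the appendix.

\begin{lemma}\label{lem:tools}
The following tasks are fast.
\begin{enumerate}
\item[(a)] Performing $n\polylog n$ independent short computations.
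\item[(b)] In an array of $n\polylog n$ words, finding all prefix minima, or finding for each position the next non-blank position. Comparing or subtracting integers of $n\polylog n$ bits.
\item[(c)] Given $f:[m]\to\{1,\dots,B\}$ with $m,B\le n$, reporting that some fiber $f^{-1}(j)$ has more than $2\lambda$ elements, or else listing every fiber in increasing order.
\end{enumerate}
\end{lemma}

\subsection{Drawing a Long Integer}

The procedure \textsc{Uniform} is Lumbroso's generator~\cite{Lum}, with a look-ahead that predicts how many flips it will use.

\begin{lemma}\label{lem:uniform}
Let $1\le V\le n!$ be known at preprocessing time. A uniform element of $[V]$ can be drawn with exactly $\opt(V)$ flips on average, in a number of fast steps whose average is $O(1)$. This number is $O(1)$ except with probability at most $2^{-\lambda}+(\lambda+1)/V$.
\end{lemma}

\begin{proof}
View the flips as the binary digits of a real $U\in[0,1)$. Put $U_k=\lfloor2^kU\rfloor$ and $\theta_k=2^{-k}V\lfloor2^k/V\rfloor$. Then $\theta_k-\theta_{k-1}\in\{0,2^{-k}V\}$ and $\theta_k\to1$. Let $\kappa$ be the least $k$ with $U<\theta_k$. Since $2^k\theta_k$ is an integer, the first $k$ flips decide whether $\kappa\le k$. Given $\kappa=k$, the integer $U_k-2^k\theta_{k-1}$ is uniform in $[V]$, and we return it. As $\Pr[\kappa>k]=1-\theta_k=(2^k\bmod V)/2^k$, we have $\mathbb E\kappa=\opt(V)$.

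Always $\kappa\ge k_0:=\lceil\log V\rceil$, so we draw $k_0$ bits at once. They confine $U$ to an interval of length $2^{-k_0}$, whose endpoints we compare with the tabulated numbers $\theta_{k_0},\dots,\theta_{k_0+\lambda}$. If the interval lies in $[\theta_{k-1},\theta_k)$ for some $k\le k_0+\lambda$, then $\kappa=k$. We draw the $k-k_0$ missing bits and subtract. Otherwise the interval contains one of the $\lambda+1$ tabulated numbers or lies beyond the last. This has probability at most $(\lambda+1)2^{-k_0}+2^{-\lambda}$.

In that case we continue one flip at a time. We maintain $u=U_k-2^k\theta_{k-1}$ and $v=2^k(1-\theta_{k-1})$, which satisfy $u<v<2V$. If $v\ge V$, we return $u$ when $u<V$, and otherwise subtract $V$ from both. If we have not returned, we double both and add a new bit to $u$. Each round is fast, and $\mathbb E[\kappa-k_0]\le\sum_{k\ge k_0}V2^{-k}\le2$. In every case exactly $\kappa$ bits are drawn.
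\end{proof}

\subsection{Correctness and average number of random bits}

\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
Let $b$ be the number of integers below $n!$ that \textsc{Decode} rejects. There are $n!$ codewords in all, so exactly $b$ of them lie in $\{n!,\dots,N-1\}$. A codeword below $n!$ is selected with probability $1/n!$. If $b>0$, the loop is entered with probability $b/n!$ and selects uniformly among the other $b$ codewords. The output is therefore uniform.

If $b>0$, the average number of iterations of the loop is
\[
\frac{b}{n!}\cdot\frac{N-n!}{b}=\frac{N-n!}{n!},
\]
and if $b=0$ it is zero. By~\eqref{eq:N} it is negligible. Conditionally on being started, an iteration uses $O(n\log n)$ flips and $O(1)$ time on average. The loop thus makes a negligible contribution to both averages, and is entered with negligible probability. Lemma~\ref{lem:uniform} with $V=n!$ accounts for the first draw.
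\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:seed}]
Read $t=\lceil\log(N_0/\varepsilon)\rceil+1$ input bits as an integer and reduce it modulo $N_0$. This is a short computation, which the appendix implements in $\AC$. The result is within distance $N_0/2^t\le\varepsilon/2$ of uniform. Append $M$ more input bits to obtain an element of $[N]$, decode it, and replace $\bot$ by the identity. The total error is at most $\varepsilon/2+(N-n!)/N\le\varepsilon$. The number of input bits is $M+t\le\log N+\log(1/\varepsilon)+2$, and $\log N\le\log n!+1$.
\end{proof}

\section{The \textsc{Decode} procedure}\label{sec:code}

We encode \emph{arrangements}, that is, words in which each letter of $[n]$ occurs once. They are converted into permutations at the very end.

We number lists by their Fisher--Yates swaps, as in Myrvold and Ruskey~\cite{MR}. For $s\le k$ and $\rho\in[k!/(k-s)!]$, write
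\[
\rho=d_0+d_1k+d_2k(k-1)+\cdots,\qquad d_i\in[k-i]\quad(0\le i<s).
\]
Let $\tau_i$ exchange $i$ and $i+d_i$, and let $\sigma=\tau_0\circ\dots\circ\tau_{s-1}$. For $i<s$ we have $\sigma(i)=\tau_0\circ\dots\circ\tau_{i-1}(i+d_i)$, which runs once through the letters other than $\sigma(0),\dots,\sigma(i-1)$ as $d_i$ varies. Hence $\rho\mapsto(\sigma(0),\dots,\sigma(s-1))$ is a bijection onto the lists of $s$ distinct letters of $[k]$. Moreover, the first $i$ letters of the list determine the first $i$ digits. We call $\rho$ the \emph{rank} of the list.

For $k\le n$ and $s=O(\lambda)$, finding $\sigma(v)$ from $\rho$ and $v\in[k]$ is a short computation. Indeed, the digits are obtained by products and divisions. As the transpositions are applied, the current value is always $v$, some $i$, or some $i+d_i$, so it can be held as a pointer of $O(\log\lambda)$ bits.

\subsection{Self-Delimiting Blocks}

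\paragraph{Rationale.}
When elements are thrown into buckets at an average of $\lambda$ per bucket, a bucket has size $x$ with probability close to $p(x)=e^{-\lambda}\lambda^x/x!$. Ordering it takes $\log x!$ bits, while its size carries $\log(1/p(x))$ bits that we hope to recover. The difference, $x\log\lambda-\lambda\log e$, is an affine function of $x$. The total net cost then depends only on the numbers of elements and buckets, and this will let us lay out the data without computing prefix sums.

\paragraph{The length function.}
Put $h=\lambda/2$, $Q=h!$ and $I=\{h,\dots,2\lambda\}$. For $x\in I$ let $\bar p(x)=p(x)/\sum_{y\in I}p(y)$, a rational number. Define $w(x)=\lfloor Q\bar p(x)\rfloor$ for $x\in I\setminus\{\lambda\}$, and choose $w(\lambda)$ so that $\sum_{x\in I}w(x)=Q$.

By Chernoff's bounds, $\sum_{y\notin I}p(y)\le e^{-\lambda/8}+e^{-\lambda/3}$. Also $w(\lambda)\le Q\bar p(\lambda)+2\lambda$, while $Qp(\lambda)\ge Q/(e\sqrt\lambda)\ge2^\lambda$. Thus
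\begin{equation}\label{eq:w}
w(x)\lesssim Q\,p(x)\qquad(x\in I).
\end{equation}
Split $[Q]$ into consecutive intervals $J_x$ of lengths $w(x)$, in increasing order of $x$. For $q\in J_x$ put $\ell(q)=x$. Finally define the integers
\[
Z(x)=w(x)\,\frac{x!}{Q}\quad(x\in I),\qquad G_r=\#\{q\in[Q]:\ell(q)>r\}.
\]
Since $\ell$ is nondecreasing, $\ell(q)>r$ holds exactly when $Q-1-q<G_r$.

Algorithm~\ref{alg:cut} cuts an arrangement into a head, some blocks, and a tail. It serves only to define the code, and \textsc{GammaShuffle} never runs it. The \emph{pattern} of a block of length $x$ is the arrangement of $[x]$ in the same relative order.

\begin{algorithm}[h]
\caption{Cutting an arrangement into self-delimiting blocks.}\label{alg:cut}
\begin{algorithmic}[1]
\State Remove the first $h$ letters; they form the \emph{head}
\State $q_0\gets(\text{rank of the head as a list in }[n])\bmod Q$;\quad $j\gets0$
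\While{at least $\ell(q_j)$ letters remain}
  \State Remove the next $\ell(q_j)$ letters; they form the block $W_{j+1}$
  \State $j\gets j+1$;\quad $\rho_j\gets$ rank of the pattern of $W_j$;\quad $q_j\gets\rho_j\bmod Q$
\EndWhile
\State $B\gets j$; the remaining $r$ letters form the \emph{tail}
\end{algorithmic}
\end{algorithm}

Let $m=n-h-r$ be the total length of the blocks, and $x_j$ the length of $W_j$. The head followed by the tail is a list of $n-m$ letters. Let $\rho_0\in[n!/m!]$ be its rank and $\sigma$ the associated product of transpositions. The number $\rho_0$ is congruent to the rank of the head modulo $n(n-1)\cdots(n-h+1)$, which is a multiple of $Q$. We can therefore write
\begin{equation}\label{eq:rho}
\rho_j=q_j+Qt_j\qquad(0\le j\le B),
\end{equation}
including for $j=0$. The letters in the blocks are the $\sigma(n-m+i)$ for $i\in[m]$. Let $f(i)$ be the index of the block that contains $\sigma(n-m+i)$. Put
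\begin{equation}\label{eq:z}
g=Q-1-q_B,\qquad z_j=\bigl(q_{j-1}-\min J_{x_j}\bigr)+w(x_j)\,t_j\quad(1\le j\le B).
\end{equation}

Call a tuple $(r,B,t_0,g,f,z_1,\dots,z_B)$ \emph{admissible} if, with $m=n-h-r$ and $x_j=|f^{-1}(j)|$,
\begin{gather*}
r\in[2\lambda],\qquad 1\le B\le m/h,\qquad t_0\in\Bigl[\frac{n!}{m!\,Q}\Bigr],\qquad g\in[G_r],\\
f:[m]\to\{1,\dots,B\},\qquad x_j\in I\ \text{ and }\ z_j\in[Z(x_j)]\ \text{ for all }j.
\end{gather*}

\begin{lemma}\label{lem:cut}
The construction above is a bijection from arrangements to admissible tuples.
\end{lemma}

\begin{proof}
For an arrangement we have $x_j=\ell(q_{j-1})\in I$, so $hB\le m$ and $q_{j-1}\in J_{x_j}$. Since $t_j<x_j!/Q$, it follows that $z_j<Z(x_j)$. The stopping rule gives $r<\ell(q_B)\le2\lambda$, hence $g<G_r$. Also $B\ge1$ because $n\ge h+2\lambda$. The tuple is thus admissible.

Conversely, take an admissible tuple. Each $w(x_j)$ is positive, since $[Z(x_j)]$ is nonempty. Dividing $z_j$ by $w(x_j)$ gives the unique $q_{j-1}\in J_{x_j}$ and $t_j\in[x_j!/Q]$ satisfying~\eqref{eq:z}, and $g$ gives $q_B$. Equation~\eqref{eq:rho} then gives $\rho_0\in[n!/m!]$ and $\rho_j\in[x_j!]$. The rank $\rho_0$ determines the head, the tail and $\sigma$. The block $W_j$ must consist of the letters $\sigma(n-m+i)$ with $f(i)=j$, in the pattern of rank $\rho_j$. So only one arrangement can have this tuple, namely the head, followed by $W_1,\dots,W_B$, followed by the tail.

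Run Algorithm~\ref{alg:cut} on this arrangement. The head yields $\rho_0\bmod Q=q_0$. Once it has obtained $q_{j-1}$, for $j\le B$, it removes $\ell(q_{j-1})=x_j$ letters. These are the letters of $W_j$, and they yield $q_j$. After $W_B$ there remain $r$ letters, and $r<\ell(q_B)$ since $g<G_r$. The algorithm stops there, and we recover the given tuple.
\end{proof}

The inverse map has no chain of dependencies: for $1\le j<B$, the rank $\rho_j$ is a function of $(x_j,z_j)$ and $(x_{j+1},z_{j+1})$ alone.

\subsection{Packing the Blocks}

Let $K=\max_{x\in I}\lceil4^\lambda Z(x)/\lambda^x\rceil$. By~\eqref{eq:w}, $Z(x)\lesssim e^{-\lambda}\lambda^x$. As $4/e>1$, the rounding has a negligible relative effect, and
\begin{equation}\label{eq:K}
K\lesssim(4/e)^\lambda,\qquad Z(x)\le K\,2^{Lx-2\lambda}.
\end{equation}
We can thus write uniquely
\begin{equation}\label{eq:split}
z_j=k_j\,2^{Lx_j-2\lambda}+y_j,
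\end{equation}
where $k_j\in[K]$ and $y_j$ is a string of $Lx_j-2\lambda$ bits. These strings have total length $P=Lm-2\lambda B$. If we concatenated them, locating $y_j$ would require the exact sum $x_1+\dots+x_{j-1}$. We use another layout.

Give each $i\in[m]$ the $L$ \emph{slots} $i,\,m+i,\,\dots,\,(L-1)m+i$. Block $j$ owns the slots of the elements of $f^{-1}(j)$. It \emph{lends} the first four slots of each of its $h$ smallest elements; call these $v_{j,0}<\dots<v_{j,2\lambda-1}$. It \emph{keeps} the other $Lx_j-2\lambda$ slots, and assigns the bits of $y_j$ to them in increasing order. The bit of a kept slot $v$ is stored at the address
\begin{equation}\label{eq:addr}
\operatorname{addr}(v)=
\begin{cases}
v&\text{if }v<P,\\
v_{j',i}&\text{if }v=P+2\lambda(j'-1)+i,\quad 1\le j'\le B,\ i\in[2\lambda].
\end{cases}
\end{equation}

\begin{lemma}\label{lem:pack}
For every $f$ whose fibers all have size in $I$, the map $\operatorname{addr}$ is a bijection from the kept slots onto $[P]$.
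\end{lemma}

\begin{proof}
We have $2\lambda B=4hB\le4m$. Since $L\ge8$ for large $n$, this gives $P\ge(L-4)m\ge4m$. Every lent slot is less than $4m$, and so lies in $[P]$. Hence all the $2\lambda B$ slots from $P$ to $Lm-1$ are kept, and the second case of~\eqref{eq:addr} maps them bijectively to the lent slots. The first case covers each remaining element of $[P]$ once.
\end{proof}

For fixed $f$, the tuples $(y_1,\dots,y_B)$ therefore correspond bijectively to strings $y\in\{0,1\}^P$. An admissible tuple becomes a pair $(r,B)$ together with a point $(t_0,g,f,(k_j),y)$ of the \emph{box}
\[
\mathcal C_{r,B}=\Bigl[\frac{n!}{m!\,Q}\Bigr]\times[G_r]\times\{1,\dots,B\}^m\times[K]^B\times\{0,1\}^{P}.
\]
A point of the box comes from an admissible tuple exactly when all $x_j\in I$ and all $z_j<Z(x_j)$. We consider the nonempty boxes with $r\in[2\lambda]$ and $1\le B\le m/h$. There are at most $4n$ of them.

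\subsection{Size of the code}

\begin{lemma}\label{lem:count}
$\sum_{r,B}|\mathcal C_{r,B}|\lesssim n!$.
\end{lemma}

\begin{proof}
Fix $r$, and hence $m$. Let $\varphi(t)=t^me^{-t}/m!$ for $t\ge0$ and $\varphi(t)=0$ for $t<0$. Since $2^P=\lambda^m4^{-\lambda B}$ and $B\le n$, equation~\eqref{eq:K} gives
\[
|\mathcal C_{r,B}|=\frac{n!}{m!}\,\frac{G_r}{Q}\,(\lambda B)^m\Bigl(\frac K{4^\lambda}\Bigr)^B\lesssim n!\,\frac{G_r}{Q}\,\varphi(\lambda B).
\]
The Fourier transform of $\varphi$ is $\xi\mapsto(1+\mathrm i\xi)^{-m-1}$. Both functions are continuous and decay at least quadratically, so Poisson's summation formula applies:
\[
\lambda\sum_{B\ge1}\varphi(\lambda B)=\sum_{k\in\mathbb Z}\Bigl(1+\frac{2\pi\mathrm ik}{\lambda}\Bigr)^{-m-1}.
\]
The term $k=0$ equals $1$. A term with $k\ne0$ has modulus at most
\[
\Bigl(1+\frac{k^2}{\lambda^2}\Bigr)^{-(m+1)/2}\le\frac{\lambda^2}{k^2}\Bigl(1+\frac1{\lambda^2}\Bigr)^{-(m-1)/2}.
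\]
These moduli add up to $O(\lambda^2)e^{-\Omega(n/\lambda^2)}$, which is negligible since $n\ge\lambda^3$. Thus $\sum_B\varphi(\lambda B)\lesssim1/\lambda$, uniformly in $r$. Finally, by~\eqref{eq:w},
\[
\sum_{r\in[2\lambda]}G_r=\sum_{q\in[Q]}\ell(q)=\sum_{x\in I}x\,w(x)\lesssim Q\sum_{x\ge0}x\,p(x)=Q\lambda.
\]
Combining the three estimates proves the lemma.
\end{proof}

It remains to number the points of a box by binary integers. We include a proof of the version of~\cite{DPT} that we need.

\begin{lemma}\label{lem:radix}
Each box has an injection into some $[N_{r,B}]$, with $N_{r,B}\lesssim|\mathcal C_{r,B}|$, such that recognizing the image and inverting the injection are fast.
\end{lemma}

\begin{proof}
The box is a product of $O(nL)$ ranges, whose sizes are integers of $\polylog n$ bits. Discard the ranges of size~1. Put $R=2^\lambda$, and note that $|\mathcal C_{r,B}|\ge2^P\ge R^2$. Group consecutive ranges, closing a group as soon as the product of its sizes reaches $R^2$, and add any leftover ranges to the last group. Each group has $O(\lambda)$ members. Short computations then identify the box with $[A_1]\times\dots\times[A_d]$, where each $A_i\ge R^2$ has $\polylog n$ bits.

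Starting from $Y_0=1$, tabulate
\[
M_i=\lceil\log(RY_{i-1})\rceil,\qquad C_i=\lfloor2^{M_i}/Y_{i-1}\rfloor,\qquad Y_i=\lceil A_i/C_i\rceil.
\]
Then $R\le C_i<2R$ and $Y_i\le A_i$, so $M_i\le\polylog n$. To encode $(\alpha_1,\dots,\alpha_d)$, write $\alpha_i=\gamma_iC_i+\beta_i$ with $\beta_i\in[C_i]$ and $\gamma_i\in[Y_i]$. Put $\gamma_0=0$ and
\[
u_i=\beta_iY_{i-1}+\gamma_{i-1}<C_iY_{i-1}\le2^{M_i}.
\]
The image is the integer written as $\gamma_d$ followed by the fields $u_1,\dots,u_d$, of $M_1,\dots,M_d$ bits. It is less than $N_{r,B}:=Y_d\,2^{M_1+\dots+M_d}$.

To invert, divide each $u_i$ by $Y_{i-1}$, obtaining $\beta_i$ and $\gamma_{i-1}$, and then form $\alpha_i=\gamma_iC_i+\beta_i$. An integer of $[N_{r,B}]$ is in the image exactly when $\beta_i<C_i$ and $\alpha_i<A_i$ for all $i$. These are two rounds of short computations. For the size, we use $2^{M_i}/Y_{i-1}<C_i+1$ and $Y_i<A_i/C_i+1$:
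\[
N_{r,B}=\prod_{i=1}^d\frac{2^{M_i}Y_i}{Y_{i-1}}
\le\prod_{i=1}^dA_i\Bigl(1+\frac1{C_i}\Bigr)\Bigl(1+\frac{C_i}{A_i}\Bigr)
\le\Bigl(1+\frac2R\Bigr)^{2d}|\mathcal C_{r,B}|\lesssim|\mathcal C_{r,B}|.\qedhere
\]
\end{proof}

Let $M=\lfloor\log n!\rfloor-\lambda$. Allot to the boxes consecutive intervals of integers, starting at $0$, whose lengths are the numbers $N_{r,B}$ rounded up to multiples of $2^M$. Let $N$ be the total length. By Lemmas~\ref{lem:count} and~\ref{lem:radix},
\[
N\le\sum_{r,B}N_{r,B}+4n\,2^{-\lambda}\,n!\lesssim n!.
\]
In particular $N\le2\,n!<2^{M+\lambda+2}$, which establishes~\eqref{eq:N}.

\subsection{Correctness and running time}

To turn an arrangement $a_1\cdots a_n$ into a permutation we use Foata's classical correspondence: cut the word before each left-to-right minimum, and read each piece as a cycle. With $\mu_i=\min(a_1,\dots,a_i)$, this means
\begin{equation}\label{eq:foata}
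\pi(a_i)=\begin{cases}a_{i+1}&\text{if }i<n\text{ and }a_{i+1}>\mu_i,\\ \mu_i&\text{otherwise.}\end{cases}
\end{equation}
This is a bijection. Its inverse starts each cycle at its minimum and lists the cycles by decreasing minima.

\begin{algorithm}[h]
\caption{$\textsc{Decode}(u)$ for $u\in[N]$. To reject is to return $\bot$.}\label{alg:decode}
\begin{algorithmic}[1]
\State Find the box $(r,B)$ whose interval contains $u$, and the offset $u'$ of $u$ in it. Reject if $u'\ge N_{r,B}$.
\State Recover $(t_0,g,f,(k_j),y)$ from $u'$ by Lemma~\ref{lem:radix}. Reject if $u'$ is not in the image.
\State List the fibers of $f$. Reject unless all their sizes $x_j$ are in $I$.
\State For each $j$, list the slots that block $j$ lends and those it keeps.
\State Fetch each $y_j$ by~\eqref{eq:addr} and form $z_j$ by~\eqref{eq:split}. Reject unless all $z_j<Z(x_j)$.
\State Compute all $q_j$ and $t_j$ by~\eqref{eq:z}, then all $\rho_j$ by~\eqref{eq:rho}.
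\State Write the head, $W_1,\dots,W_B$ and the tail in consecutive rows of $2\lambda$ cells, padded with blanks.
\State Return the permutation given by~\eqref{eq:foata}.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
By Lemmas~\ref{lem:pack} and~\ref{lem:radix}, the integers that survive lines~1--5 of Algorithm~\ref{alg:decode} are in bijection with the admissible tuples. Lines~6--7 apply the inverse of the bijection of Lemma~\ref{lem:cut}, and line~8 applies Foata's bijection. Every permutation therefore has exactly one preimage.

We check that each line is fast on every input, using Lemma~\ref{lem:tools}. In line~1, the endpoints of the intervals are multiples of $2^M$. The box is thus found by comparing the $(\lambda+2)$-bit number $\lfloor u/2^M\rfloor$ with at most $4n$ tabulated numbers. One long subtraction and one long comparison follow. Line~2 is fast by Lemma~\ref{lem:radix}, and line~3 by Lemma~\ref{lem:tools}(c). Line~4 is one short computation per block. In line~5, one processor per kept slot reads at most one entry $v_{j',i}$ and then one bit of $y$; a short computation per block completes the line. Line~6 is two rounds of short computations.

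In line~7, row $j$ is a short computation on $\rho_0$, $\rho_j$ and the list $f^{-1}(j)$: evaluate $\sigma$ at $O(\lambda)$ points, sort the values, and put them in the required pattern. The head and tail depend on $\rho_0$ alone. The resulting array has $2\lambda(B+2)=O(n)$ cells. In line~8, each letter needs only the next non-blank entry and its own prefix minimum, with blanks treated as infinite. Both are provided by Lemma~\ref{lem:tools}(b). Rejections are signaled by a concurrent write.

The tables for the at most $4n$ boxes are computed by polynomially many operations on rationals of polynomial length. Finally, a CRCW PRAM with polynomially many processors and constant running time is simulated by explicit circuits of constant depth and polynomial size~\cite{SV}. In this simulation we resolve write conflicts by priority, hard-wire the tables, and implement each operation on $O(\log n)$-bit words by its truth table.
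\end{proof}

\paragraph{Disadvantages.}
The construction is asymptotic, and we have not implemented it. Unlike \textsc{MergeShuffle}, it is not in place. It needs precomputed tables, and it uses more processors than Hagerup's algorithm. We do not know whether Theorem~\ref{thm:shuffle} holds with $n\polylog n$ processors, or whether Theorem~\ref{thm:code} holds with $N=n!$ exactly.

\appendix
\section{Implementation of the Constant-Time Operations}

We prove the three parts of Lemma~\ref{lem:tools}.

\subsection{Short computations}
This is Nepomnja\v{s}\v{c}i\u{\i}'s argument~\cite{Nep}. Treat each output bit separately. The machine that computes it has at most $(\log n)^a$ configurations, for an integer constant $a$, and halts within that many steps. Let halting configurations be stationary, and put $k=\lceil(\log n)^{1/3}\rceil$.

Whether one configuration leads to another in one step depends on a single input bit. Whether it does so in $k^i$ steps is an OR, over all sequences of $k-1$ intermediate configurations, of an AND of $k$ statements about $k^{i-1}$ steps. After $3a$ levels we obtain an explicit circuit of constant depth and size $2^{O(k\log\log n)}\le2^{O(\sqrt{\log n})}$. It is stored in the tables and evaluated with one processor per wire.

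\subsection{Prefix minima}
We first find the minimum of every dyadic interval $J$ of positions. Reserve a memory cell $(J,s)$ for each binary string $s$ of at most one word's length, and write all entries with the same number of bits. Each entry in $J$ performs three synchronous steps. It clears $(J,s0)$ for each of its prefixes of the form $s1$. It then marks $(J,s)$ for each of its own prefixes $s$. Finally it reads the cells that it cleared. The entry is minimal in $J$ exactly when none of these is marked, and it then writes its value as the minimum of $J$. This uses $O(\log^2n)$ processors per entry.

A prefix of the array is a union of $O(\log n)$ dyadic intervals, so its minimum follows by a short computation. Suffix minima are symmetric. Applied to the indices of the non-blank positions, they give the next non-blank position. Two long integers are compared at the highest bit where they differ. In a subtraction, the borrow at each bit is decided at the nearest lower bit where they differ.

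\subsection{Listing small fibers}
We hash by small moduli, as is usual for polylogarithmic counting in constant depth (see, for example,~\cite{FKPS}). For each $j\le B$ and each $1\le d\le\lambda^3$, clear a row $(j,d)$ of $d$ cells. For each $d$, every $i\in[m]$ writes itself in cell $i\bmod d$ of row $(f(i),d)$. It then reads that cell, and flags the row if it finds another value. An unflagged row $(j,d)$ contains all of $f^{-1}(j)$.

Suppose $|f^{-1}(j)|\le2\lambda$. The product of the positive pairwise differences of its elements is less than $n^{2\lambda^2}\le2^{\lambda^3}$. Since $\operatorname{lcm}(1,\dots,k)\ge2^k$ for $k\ge7$~\cite{Nair}, some $d\le\lambda^3$ does not divide this product. This $d$ divides none of the differences, so row $(j,d)$ is unflagged.

A short computation on the rows of $j$ now picks an unflagged row, and counts and sorts its entries. It reports an oversized fiber if all rows are flagged or if the count exceeds $2\lambda$. \qed

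\end{document}
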